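# Ball Sizes and Approximate Cuts Do Not Determine Coherence in Fractal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first- and second-order consensus under stochastic disturbances and ask how much topological information is needed to predict network coherence. Patterson and Bamieh showed that the fractal dimension is not enough. We show that far more detailed information can leave essentially the same uncertainty.

Let $d>1$ be a ratio of logarithms of integers and let $\epsilon>0$. We construct pairs of planar, bounded-degree graphs of dimension $d$ on a common set of $N$ nodes, for arbitrarily large $N$. Every ball has exactly the same size in both graphs, and every cut has the same size up to a factor $1+\epsilon$. The distance matrix of $N^\delta$ random nodes has the same distribution in both, where $\delta>0$ does not depend on $N$. Yet the coherence exponents of one graph are within $\epsilon$ of the best possible for a planar graph of dimension $d$, and those of the other are within $\epsilon$ of the worst. For $d>2$, without planarity or the cut condition, one graph can have bounded first-order coherence while that of the other is at least of order $N^{1/d-\epsilon}$.

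## I. Introduction

Agents that run a consensus algorithm under persistent noise fluctuate about their common average. The variance of these fluctuations per node is called the *network coherence*. It can be computed from the Laplacian spectrum, but a designer would like to read it off from simpler features of the communication graph, such as its dimension, its distances, or its bottlenecks.

For tori, Bamieh et al. [2] showed that the dimension fixes the scaling of coherence. Patterson and Bamieh [1] then analyzed two families of fractal trees of dimension $d$, and obtained the scalings $N^{1/d}$ for first-order systems and $N^{1+2/d}$ for second-order systems. Their Peano basin fractal has dimension two and first-order coherence $\sqrt N$, whereas the two-dimensional torus has $\log N$. They left open whether some other purely topological measure captures coherence.

Several works bear on this question. Barlow [3] determined which random walk exponents can occur for a given growth exponent, and Ebrahimnejad and Lee [4] constructed planar graphs of uniform growth with unexpected random walk behavior. These results prescribe ball sizes only up to constant factors. Mémoli and Needham [5] showed that ball volumes need not determine a metric graph, and Zhang et al. [6] showed that color refinement based on distances cannot identify cut vertices. Pikhurko and Verbitsky [7] separated other parameters, such as the domination number, within Weisfeiler–Leman classes. Spielman and Teng [8] observed that graphs with similar cuts need not be spectrally similar. We know of no earlier example that combines exact agreement of distance statistics with different coherence exponents in a fixed dimension.

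In this work, we determine how far the negative result of [1] extends for two broad classes of measures.

The first class consists of *path statistics*, which are built from hop distances and numbers of shortest paths by aggregating over nodes. They include all ball sizes, the Wiener index, closeness and betweenness centralities, and subgraph counts. Each has an *order*, which measures the amount of aggregation. The second class consists of approximate cut sizes, which control conductance, bisection width and maximum flows.

Let $d=\log m_0/\log b_0$ for integers $m_0>b_0\ge2$, and let $\epsilon>0$. We construct pairs of planar graphs of dimension $d$ that agree on all path statistics up to order $N^\delta$, for some $\delta>0$, and on all cuts up to a factor $1+\epsilon$. Their coherence exponents lie within $\epsilon$ of opposite ends of the range possible for such graphs. If the order is any fixed number instead of $N^\delta$, the pairs form self-similar families.

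A second version, for $d>2$, gives up planarity and the cut condition. Its better graph has bounded first-order coherence, and also bounded second-order coherence if $d>4$.

The construction borrows two ideas. Edge substitution with several gluing nodes comes from Laakso's spaces [9] and the iterated graph systems of Anttila and Eriksson-Bique [10]. A twist that can be moved away from the nodes under inspection is a standard device in finite model theory [11], [12]. The new step is a twist that short paths never use and cuts barely notice, but that interrupts the only good conductor at every scale.

Section II defines coherence and path statistics. Section III describes the graphs, and Section IV analyzes them and states the main theorem. Section V discusses its sharpness and scope, and Section VI concludes.

## II. Network Coherence

Let $G=(V,E)$ be a connected simple graph with $N$ nodes. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. We write
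$$\mathcal E_G(f)=\sum_{xy\in E}(f(x)-f(y))^2,\qquad J=I-\tfrac1N\mathbf 1\mathbf 1^*.$$
The hop distance is $\operatorname{dist}(x,y)$, and $\sigma(x,y)$ is the number of shortest paths from $x$ to $y$.

### A. Coherence with First- and Second-Order Dynamics

With unit gain, the two systems are $\dot x=-Lx+\xi$ and $\ddot x=-Lx-L\dot x+\xi$, where $\xi$ is standard white noise. In each case, the coherence is the steady-state value of $\mathbb E\|Jx\|^2/N$. For dynamics of order $p\in\{1,2\}$, it equals [1], [2]
$$H^{(p)}(G)=\frac1{2N}\sum_{i=2}^N\lambda_i^{-p}.\tag{1}$$
Thus $H^{(1)}=H_{\rm FO}$ and $H^{(2)}=H_{\rm SO}$. Smaller values are better.

### B. The Range Allowed by the Dimension

**Definition 2.1.** A graph has *dimension $d$ with constant $\Lambda$* if every closed ball of radius $r$, with $1\le r\le\operatorname{diam}G$, has between $\Lambda^{-1}r^d$ and $\Lambda r^d$ nodes.

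Such a graph has degrees at most $\Lambda$ and diameter $D\asymp N^{1/d}$. The following standard estimates give the range against which we measure our examples.

Effective resistance is at most hop distance, and $N\sum_{i\ge2}\lambda_i^{-1}$ is the sum of the resistances over unordered pairs [13]. Hence
$$\sum_{i\ge2}\lambda_i^{-p}\le\Big(\sum_{i\ge2}\lambda_i^{-1}\Big)^p\le (ND)^p.$$

In the other direction, $\lambda_N\le2\Lambda$. If $\operatorname{dist}(x,y)=D\geq4$, the balls of radius $D/4$ about $x$ and $y$ each contain a fixed fraction of the nodes. The test function $\operatorname{dist}(x,\cdot)$ therefore gives $\lambda_2\lesssim D^{-2}$. Finally, a planar graph of maximum degree $\Delta$ has $\lambda_2\le8\Delta/N$ [14]. Substituting these bounds into (1) gives the following.

**Proposition 2.2.** *If $G$ has dimension $d$ with constant $\Lambda$, then*
$$\max\{N^{2p/d-1},1\}\lesssim H^{(p)}(G)\lesssim N^{p-1+p/d}.$$
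*If $G$ is also planar, then $H^{(2)}(G)\gtrsim N$. The implied constants depend only on $d$ and $\Lambda$.*

The trees of [1] attain the upper bounds.

### C. Path Statistics

A *statistic with $j$ arguments* assigns a value $f_G(x_1,\dots,x_j)$, of any kind, to each graph and each list of $j\ge0$ of its nodes.

**Definition 2.3.** *Path statistics* and their *orders* are generated by three rules.

1. The array of all values $\operatorname{dist}(x_i,x_{i'})$ and $\sigma(x_i,x_{i'})$ has order $1$.
2. Any function of path statistics of order at most $\kappa$, with a common list of arguments, has order at most $\kappa$.
3. If $f$ has $j+w$ arguments and order at most $\kappa$, then the multiset $\{f_G(\bar x,\bar y):\bar y\in V^w\}$ has $j$ arguments and order at most $(w+1)\kappa$.

Rules 2 and 3 permit arbitrary sums, maxima and quantiles over nodes. For example:

- The list of all ball sizes about a node has order at most $2$. So do its closeness and eccentricity.
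- Betweenness centrality, the local clustering coefficient and the Wiener index have order at most $3$.
- The count of any $w$-node subgraph has order at most $w+1$. So does the distribution of the distance matrix of $w$ independent uniform nodes.
- A formula with $k$ nested aggregations over single nodes has order at most $2^k$.

## III. Self-Similar Graphs

### A. Substitution

A *block* is a connected graph with two disjoint, nonempty lists of degree-one nodes, its *inputs* and *outputs*, such that every input is at the same distance from every output. This distance is the *length* of the block. Inputs and outputs are called *terminals*. Edges carry directions, which serve only to specify gluing.

Let $Y$ be a connected graph with directed edges, and give each node $v$ an integer $q_v\ge1$. For each edge $e=(u,v)$, let $B_e$ be a block with $q_u$ inputs and $q_v$ outputs. All the $B_e$ must have the same length $\ell$. We form $Y[B_e]$ as follows.

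- Each node $v$ becomes an ordered *fiber* of $q_v$ nodes.
- Each edge $e=(u,v)$ becomes a copy of $B_e$, called its *cell*.
- The inputs of that cell are identified, in order, with the fiber of $u$, and its outputs with the fiber of $v$.

The edges of a cell are the *descendants* of $e$, and we use the same word after several rounds of substitution. A node in the fiber of $v$ has the same degree as $v$.

To understand distances, cut a path at its visits to fibers. Each piece lies in one cell. The pieces that change fiber have length at least $\ell$, and they trace a walk in $Y$. Conversely, any two nodes in adjacent fibers are joined by a path of length $\ell$. In particular, two nodes of one fiber are at distance at most $2\ell$, while a path between them that uses a cell not attached to that fiber is longer than $2\ell$. This gives the following.

**Lemma 3.1.** *Let $x$ and $y$ lie in the fibers of $u$ and $v$.*

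*(a) If $u\ne v$, then $\operatorname{dist}(x,y)=\ell\operatorname{dist}_Y(u,v)$. Every shortest path follows a shortest path of $Y$ and crosses each of its cells along a shortest input–output path.*

*(b) If $u=v$, every shortest path uses only cells of edges incident to $u$.*

If $Y$ is a block, then so is $Y[B_e]$. Its terminals are the nodes in the fibers of the terminals of $Y$, in lexicographic order. Substitution is associative. When every $B_e$ equals $B$, we write $Y\circ B$, and $B^j$ denotes the $j$-fold product.

### B. Elementary Blocks

Fix $d=\log m_0/\log b_0$, with integers $m_0>b_0\ge2$, and fix $\epsilon>0$. The construction has two versions. In the *planar version*, set $d_*=\min\{d,2\}$. In the *unrestricted version*, used only for $d>2$, set $d_*=d$.

Choose $0<\eta\le\min\{\epsilon,1\}/6$ such that
$$3\eta\le 1/p-2/d_*\quad\text{for each }p\in\{1,2\}\text{ with }d_*>2p.\tag{2}$$
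Then choose $b=b_0^j$ and $m=m_0^j=b^d$, with $j$ so large that
$$b\ge8,\qquad m\ge6b,\qquad m^\eta\ge4,\qquad 2/b\le\epsilon .$$
Let $s=\lfloor m/b\rfloor$. Set $q=1$ in the planar version and $q=s$ in the unrestricted version. From now on, implied constants depend only on $m_0$, $b_0$ and $\epsilon$.

Every elementary block has length $b$. It has a node $\mathsf u$, at which we add pendant edges until the block has exactly $m$ edges. Pendant edges point away from $\mathsf u$. Other edges point from the input side to the output side, unless stated otherwise.

*Bundles.* The block $A(i,o,r)$ has $i$ inputs adjacent to $\mathsf u$ and $o$ outputs adjacent to a node $\mathsf v$. There are $r$ internally disjoint paths of length $b-2$ from $\mathsf u$ to $\mathsf v$. We use
$$W=A(1,1,1),\qquad C=A(q,q,s),\qquad U=A(q,q,1),$$
as well as $A(1,2,1)$ and $A(2,1,1)$. Each has at most $m$ edges before padding. The block $C$ is a good conductor and $U$ is a poor one.

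*The ladder.* The block $\Sigma$ has inputs $\mathsf i_0,\mathsf i_1$ and outputs $\mathsf o_0,\mathsf o_1$. For $h=0,1$, it has the edges $\mathsf i_h\mathsf a_h$, $\mathsf a_h\mathsf u$, $\mathsf v\mathsf c_h$ and $\mathsf c_h\mathsf o_h$, and a path of length $b$ from $\mathsf a_h$ to $\mathsf c_h$, called *rail $h$*. A path of length $b-4$ joins $\mathsf u$ to $\mathsf v$. Finally, $b$ paths of length two, the *rungs*, join $\mathsf c_0$ to $\mathsf c_1$. Rung edges point toward their midpoints. This uses $5b+4\le m$ edges before padding.

```
i0 --- a0 ========= rail 0 ========= c0 --- o0
         \                          / :
          u ----- b-4 edges ------ v  :  b rungs
         /                          \ :
i1 --- a1 ========= rail 1 ========= c1 --- o1
```

The *crossed* ladder is identical, except that the last edge of rail $h$ ends at $\mathsf c_{1-h}$.

Both ladders have the following two properties. No shortest path between terminals uses a rail. No shortest input–output path uses a rung.

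### C. The Two Families

Fix an integer $k\ge1$ and let $n=b^k$. The tree $W^k$ contains an input–output path of length $n$, which we call the *spine*. Number its nodes $0,\dots,n$, so that spine edge $i$ ends at node $i$.

Give the spine nodes $1,\dots,n-1$ fibers of size two, indexed by $0$ and $1$. Give all other nodes fibers of size one. Substitute $\Sigma$ for spine edges $2,\dots,n-1$, and call these cells *segments*. For every other edge, substitute the block $A(i,o,1)$ with the appropriate numbers of terminals. The result is a block $X^+$ with one input, one output and $m^{k+1}$ edges.

We declare the following edges *thick* and all others *thin*:

- in each segment, both rails and the edges $\mathsf i_h\mathsf a_h$ and $\mathsf c_h\mathsf o_h$;
- in the cell of spine edge $1$, the path from the input to output $0$;
- in the cell of spine edge $n$, the path from input $0$ to the output.

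For $2\le\tau\le n-1$, let $X^\tau$ be $X^+$ with segment $\tau$ crossed. Set $\tau_0=\lfloor n/2\rfloor$ and $X^-=X^{\tau_0}$.

In $X^+$, a thick path joins the input to the output. In $X^-$, the thick edges form two disjoint paths, one containing the input and the other containing the output.

Now let
$$\nu=\lceil2/\eta\rceil,\qquad T=\nu(k+1),\qquad t=T-k-1 .$$
Form $M^\pm$ from $X^\pm$ by substituting $C^t$ for thick edges and $U^t$ for thin edges. The two families are
$$G_0^\pm=C^{\nu T},\qquad G_{g+1}^\pm=M^\pm\circ G_g^\pm .\tag{3}$$

Each generation consists of $m^T$ copies of the previous one and is $b^T$ times as long. Since $X^+$ and $X^-$ differ only in the heads of two edges, $G_g^+$ and $G_g^-$ have the same node set. Each arises from a single edge by $(\nu+g)T$ rounds of substitution with elementary blocks, so
$$|E|=m^{(\nu+g)T}.\tag{4}$$

Appendix A shows that both graphs have dimension $d$, with a constant independent of $k$ and $g$. It also shows that their degrees are at most $m$ and that $|E|/m\le N\le2|E|$.

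To draw $X^+$ in the plane, draw the segments from left to right as in the figure. Place each off-spine part between the two nodes of the fiber from which it hangs. To draw $X^-$, turn the part after the crossing upside down. In both drawings, the input and output lie on the outer face. When $q=1$, the blocks $C$ and $U$ also have such drawings, and substitution preserves this property. Hence $G^\pm_g$ are planar in the planar version.

## IV. Coherence Analysis

We first compare the path statistics and cuts of the two graphs, and then estimate their coherence.

For the comparisons, we pass from $G_g^+$ to $G_g^-$ by crossing one copy of $X^+$ at a time, starting with the coarsest. By associativity, each step replaces
$$\Gamma^+=R\cup X^+[P,Q]\qquad\text{by}\qquad\Gamma^-=R\cup X^-[P,Q].\tag{5}$$
Here, for some $j<g$, the block $P=C^t\circ G_j^+$ is substituted for thick edges and $Q=U^t\circ G_j^+$ for thin edges. The rest of the graph, $R$, meets this part only in its terminals.

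### A. Path Statistics

Consider one step (5), and let $\Gamma^\tau=R\cup X^\tau[P,Q]$. All these graphs have the same node set $V$.

*1) Moving the crossing.* For $2\le i\le n-2$, let $\iota_i$ exchange the indices $0$ and $1$ on the following parts of $X^+$ and fix everything else:

- in segment $i$, the nodes $\mathsf c_h,\mathsf o_h$, the edges $\mathsf v\mathsf c_h,\mathsf c_h\mathsf o_h$, and the two halves of every rung;
- in segment $i+1$, the nodes $\mathsf a_h$, the edges $\mathsf i_h\mathsf a_h,\mathsf a_h\mathsf u$, and the edges and inner nodes of the rails;
- the two input edges of every off-spine cell attached at spine node $i$.

This map preserves directions and thickness. Its only effect on incidences is to toggle the crossing in segments $i$ and $i+1$. It induces an involution of $V$ that fixes $R$, and different $\iota_i$ move disjoint sets of nodes. Therefore
$$\phi_\tau=\prod_{\min(\tau,\tau_0)\le i<\max(\tau,\tau_0)}\iota_i$$
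is an involution of $V$ and an isomorphism from $\Gamma^\tau$ to $\Gamma^-$.

Give $x\in V$ the *position* $\pi(x)=i$ if it is a node of the substituted segment $i$ other than an input. Do the same if it is a non-terminal node of a cell replacing one of the edges in the third item above. Set $\pi(x)=0$ otherwise. Every $\phi_\tau$ preserves positions.

A node moved by $\iota_i$ has position $i$ or $i+1$. Whether $\iota_i$ occurs in $\phi_\tau$ changes only between $\tau=i$ and $\tau=i+1$. Hence
$$\phi_\tau(x)\text{ is constant as }\tau\text{ ranges over an interval that avoids }\pi(x).\tag{6}$$

*2) Pairs of nodes.* Suppose that $\pi(x),\pi(y)\ne\tau$, and take a shortest path from $x$ to $y$ in $\Gamma^+$ or $\Gamma^\tau$. Each maximal run of its edges inside the substituted segment $\tau$ is a shortest path between terminals of that segment. By Lemma 3.1, such a run uses no cell of a rail.

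Deleting the rails of segment $\tau$ makes $\Gamma^+$ and $\Gamma^\tau$ identical. The two graphs thus have the same shortest paths from $x$ to $y$. Applying $\phi_\tau$ gives
$$(\operatorname{dist},\sigma)_{\Gamma^+}(x,y)=(\operatorname{dist},\sigma)_{\Gamma^-}(\phi_\tau x,\phi_\tau y).\tag{7}$$

*3) General statistics.* Let $f$ have order at most $\kappa$. Let $I\subseteq\{2,\dots,n-1\}$ be an interval of at least $\kappa$ integers that avoids the positions of the arguments $\bar x$. We claim that
$$f_{\Gamma^+}(\bar x)=f_{\Gamma^-}(\phi_\tau\bar x)\qquad\text{for all }\tau\in I.\tag{8}$$

We use induction on Definition 2.3. Rule 1 is (7), and rule 2 is immediate.

For rule 3, suppose that $f$ has $j+w$ arguments and order at most $\kappa$, and that $|I|\ge(w+1)\kappa$. Fix $w+1$ disjoint subintervals of $I$, each containing $\kappa$ integers. For any $\bar y\in V^w$, at least one of them avoids all positions of $\bar y$. Let $\tau(\bar y)$ be the first element of the first such subinterval. The induction hypothesis and (6) give, for every $\tau\in I$,
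$$f_{\Gamma^+}(\bar x,\bar y)=f_{\Gamma^-}(\phi_\tau\bar x,\ \phi_{\tau(\bar y)}\bar y).$$
Since $\tau(\bar y)$ depends only on positions, the map $\bar y\mapsto\phi_{\tau(\bar y)}\bar y$ is an involution of $V^w$. The two multisets in rule 3 are therefore equal, which proves (8).

Finally, consider the intervals $\{2,\dots,\tau_0-1\}$ and $\{\tau_0+1,\dots,n-1\}$. Each has at least $8^k/2-2\ge2^k$ elements. For a given node $x$, use the first interval if $x$ is moved by some $\iota_i$ with $i\ge\tau_0$, and the second if it is moved by some $\iota_i$ with $i<\tau_0$. If no $\iota_i$ moves $x$, use one that avoids $\pi(x)$. In every case, the interval avoids $\pi(x)$ and $\phi_\tau(x)=x$ throughout it.

Applying (8) at each step (5) gives the following.

**Proposition 4.1.** *A path statistic of order at most $2^k$ with no arguments has the same value on $G_g^+$ and $G_g^-$. One with a single argument has the same value on both graphs at every node.*

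### B. Cuts

Let $q=1$, and let $\operatorname{cut}^\pm(S)$ be the number of edges leaving a set $S\subseteq V$ in $G_g^\pm$. Let $z$ be the number of copies of $X^\pm$, at all levels, in which $S$ separates the nodes $\mathsf c_0$ and $\mathsf c_1$ of segment $\tau_0$.

The blocks $P$ and $Q$ now have a single input and a single output. Step (5) therefore replaces two edges $y_0\mathsf c_0,\ y_1\mathsf c_1$ by $y_0\mathsf c_1,\ y_1\mathsf c_0$. It changes the cut by at most two, and only if $S$ separates $\mathsf c_0$ from $\mathsf c_1$. Hence
$$|\operatorname{cut}^+(S)-\operatorname{cut}^-(S)|\le2z .$$

In either graph, and in each copy, join $\mathsf c_0$ to $\mathsf c_1$ by $b$ paths, one for each rung of segment $\tau_0$. Each path crosses the two cells of its rung along shortest input–output paths.

By Lemma 3.1(a), applied in each round, these paths use no descendant of a rung of any finer copy. Copies that are not nested have disjoint sets of descendants. Thus all the paths, from all copies, are edge-disjoint, and $\operatorname{cut}^\pm(S)\ge bz$. Since $2/b\le\epsilon$, we obtain the following.

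**Proposition 4.2.** *In the planar version, $\operatorname{cut}^+(S)$ and $\operatorname{cut}^-(S)$ are within a factor $1+\epsilon$ of each other for every $S\subseteq V$.*

### C. Resistance and Conductance of Blocks

For a block $B$, let $\rho(B)$ be the least constant such that
$$(f_{\rm in}-f_{\rm out})^2\le\rho(B)\,\mathcal E_B(f)\quad\text{for all }f,$$
where $f_{\rm in}$ and $f_{\rm out}$ are the means of $f$ over the inputs and the outputs. Let $\gamma(B)$ be the least energy of a function that is $0$ on the inputs and $1$ on the outputs.

We use two operations on $Y[B_e]$.

- *Averaging.* If $\bar f(v)$ is the mean of $f$ over the fiber of $v$, then $(\bar f(u)-\bar f(v))^2$ is at most $\rho(B_e)$ times the energy of $f$ in the cell of $e=(u,v)$.
- *Extension.* A function $\chi$ on $Y$ extends to one that is constant on fibers and has energy $\sum_{e=(u,v)}\gamma(B_e)(\chi(u)-\chi(v))^2$. The extension is constant on each cell with $\chi(u)=\chi(v)$.

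In particular, both $\rho$ and $\gamma$ are submultiplicative under $\circ$.

In $C$, the quantity $f_{\rm in}-f_{\rm out}$ is a weighted sum of edge differences. The weights are $1/q$ on terminal edges and $1/s$ on the $s$ paths. By Cauchy–Schwarz, $\rho(C)\le2/q+(b-2)/s$. Since $s\ge m/(2b)$, both versions satisfy
$$\rho(C)\le4m^{2/d_*-1}\le m^{2/d_*-1+\eta}.\tag{9}$$
Interpolating linearly along the central path of $U$ gives
$$\gamma(U)\le\frac1{b-2}\le m^{-1/d+\eta}.$$
Trivially, $\gamma(C)\le m$.

The thick input–output path of $X^+$ has at most $m^{k+1}$ edges. Averaging and Cauchy–Schwarz along this path give $\rho(M^+)\le m^{k+1}\rho(C)^t$.

In $X^-$, take the indicator of the thick path that contains the output. It vanishes at the input and changes only across thin edges. Extending it gives $\gamma(M^-)\le m^{k+1}\gamma(U)^t$.

Because $2(k+1)\le\eta T$, we have $(k+1)+\zeta t\le(\zeta+\eta)T$ for every $\zeta\ge-1$. Therefore
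$$\rho(M^+)\le m^{(2/d_*-1+2\eta)T},\qquad\gamma(M^-)\le m^{(-1/d+2\eta)T}.\tag{10}$$

### D. Coherence of the Uncrossed Family

We use the following estimate, which is derived in Appendix B.

**Lemma 4.3.** *Let $G=B_h\circ\dots\circ B_1$, where $B_j$ has $m_j$ edges and equally many inputs and outputs. For $p\in\{1,2\}$,*
$$\Big(\frac1{|E|}\sum_{i\ge2}\lambda_i^{-p}\Big)^{1/(2p)}\le2\sum_{j=1}^h m_j\prod_{i<j}\Big(m_i^{1-1/p}\rho(B_i)\Big)^{1/2}.$$

We apply it to $G_g^+$. The first $\nu T$ factors are $C$, and the remaining $g$ are $M^+$. Put $\alpha=2/d_*-1/p+2\eta$. By (9) and (10), $H^{(p)}(G_g^+)\lesssim\Xi^{2p}$, where
$$\Xi=m\sum_{i=0}^{\nu T-1}m^{\alpha i/2}+m^T\sum_{i=\nu}^{\nu+g-1}m^{\alpha Ti/2}.$$

If $d_*>2p$, then $\alpha\le-\eta$ by (2). Both sums are geometric with ratio at most $1/2$. Since $\eta\nu\ge2$,
$$\Xi\le2m+2m^{T-\eta\nu T/2}\le2m+2 .$$

If $d_*\le2p$, then $\alpha\ge2\eta$. Both ratios are at least $2$, so each sum is at most $|E|^{\alpha/2}$. By (4), $m^T\le|E|^{\eta/2}$. Hence $\Xi\le2|E|^{(\alpha+\eta)/2}$, and $\Xi^{2p}\lesssim|E|^{2p/d_*-1+3p\eta}$.

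Since $3p\eta\le\epsilon$, we conclude that
$$H^{(p)}(G_g^+)\lesssim\begin{cases}N^{2p/d_*-1+\epsilon},&d_*\le2p,\\ 1,&d_*>2p.\end{cases}\tag{11}$$

### E. Coherence of the Crossed Family

Let $g\ge g_0:=\lceil2(\nu+1)/\eta\rceil$. On $M^-$, let $\chi$ be $1$ at both ends of one input edge and $0$ elsewhere. It changes across at most $m$ edges. Extend it to a function $f$ on $G_g^-=M^-\circ G^-_{g-1}$. Then $\mathcal E(f)\le m\,\gamma(G_{g-1}^-)$.

The function $f$ equals $1$ on one entire cell and $0$ on another. Each of these cells has at least $|E|/m^{T+1}$ nodes, so $\|Jf\|^2\ge|E|/(2m^{T+1})$. It follows that
$$\lambda_2\le2m^{T+2}\,\gamma(G_{g-1}^-)/|E| .$$

By (10) and submultiplicativity,
$$\begin{aligned}\log_m\!\big(m^T\gamma(G_{g-1}^-)\big)&\le T\big[\nu+1+(g-1)(-1/d+2\eta)\big]\\&\le T\big[2(\nu+1)+(\nu+g)(-1/d+2\eta)\big]\\&\le(\nu+g)T\,(-1/d+3\eta).\end{aligned}$$
Thus $\lambda_2\lesssim N^{-1-1/d+3\eta}$. Keeping only this eigenvalue in (1) gives
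$$H^{(p)}(G_g^-)\gtrsim N^{p-1+p/d-\epsilon}.\tag{12}$$

When $g=g_0$, equation (4) shows that $\log N\asymp k$. Combining this with Propositions 4.1 and 4.2 and the bounds (11) and (12), we reach the main result.

**Theorem 4.4.** *Let $d=\log m_0/\log b_0$ for integers $m_0>b_0\ge2$, and let $\epsilon>0$. Take either the planar version, with $d_*=\min\{d,2\}$, or, if $d>2$, the unrestricted version, with $d_*=d$. There are positive constants $\Lambda$, $g_0$ and $\delta$ such that, for all $k\ge1$ and $g\ge g_0$, the graphs $G_g^+$ and $G_g^-$ share a set of $N$ nodes and have the following properties.*

1. *Both have dimension $d$ with constant $\Lambda$.*
2. *They agree on all path statistics of order at most $2^k$ with no arguments, and, node by node, on all those with one argument.*
3. *In the planar version, both are planar, and the two sizes of every cut are within a factor $1+\epsilon$.*
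4. *For $p\in\{1,2\}$,*
$$H^{(p)}(G_g^-)\ge\Lambda^{-1}N^{p-1+p/d-\epsilon},\qquad H^{(p)}(G_g^+)\le\begin{cases}\Lambda N^{2p/d_*-1+\epsilon},&d_*\le2p,\\ \Lambda,&d_*>2p.\end{cases}$$

*For fixed $k$, the graphs form the self-similar families (3). For $g=g_0$ and $k\ge2$, the order $2^k$ is at least $N^\delta+1$, and $N\to\infty$ as $k\to\infty$.*

## V. Coherence and Graph Topology

Table I lists the scalings. The admissible dimensions include every rational $d>1$ and every fractal dimension greater than one that occurs in [1].

**Table I.** Coherence of the two families, up to constant factors.

| Network | $H_{\rm FO}$ | $H_{\rm SO}$ |
|---|---|---|
| $G^+$, planar, $1<d\le2$ | $\le N^{2/d-1+\epsilon}$ | $\le N^{4/d-1+\epsilon}$ |
| $G^+$, planar, $d>2$ | $\le N^{\epsilon}$ | $\le N^{1+\epsilon}$ |
| $G^+$, unrestricted, $2<d\le4$ | $\le1$ | $\le N^{4/d-1+\epsilon}$ |
| $G^+$, unrestricted, $d>4$ | $\le1$ | $\le1$ |
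| $G^-$, all cases | $\ge N^{1/d-\epsilon}$ | $\ge N^{1+2/d-\epsilon}$ |

By Proposition 2.2, every exponent in the table is within $\epsilon$ of the extreme value for its class of graphs. At $d=2$, the gap is essentially the one between the torus and the Peano basin fractal. It now occurs between two planar graphs in which every node has the same ball sizes and the same betweenness, and every cut is nearly the same.

The order of agreement can be improved only in the value of $\delta$. Indeed, aggregating the distance array over all $N$-tuples has order $N+1$ and determines the graph up to isomorphism.

Cycles are essential to the construction. On a tree with distance matrix $\mathcal D$, resistance equals distance, so $L^\dagger=-\frac12J\mathcal DJ$ [13]. The traces of $L^\dagger$ and $(L^\dagger)^2$ then depend only on the row sums of $\mathcal D$ and the sum of its squared entries. For trees, including those of [1], the ball sizes therefore determine both coherences exactly.

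The result also bears on the suggestion in [1] to use the spectral dimension. The entry $(L^j)_{xx}$ is a path statistic of order at most $2j$. For $g=g_0$, the two graphs thus share their first $\lfloor N^\delta/2\rfloor$ spectral moments, and their spectra lie in a fixed bounded interval. As $k\to\infty$, they have the same limiting eigenvalue distribution along any subsequence for which either has one. A spectral dimension defined from that limit cannot separate them. This does not apply to definitions that use the smallest eigenvalues of each finite graph.

## VI. Conclusion

We have constructed pairs of fractal networks whose coherence exponents are within $\epsilon$ of opposite extremes, although they agree on all path statistics up to a polynomial order. In the planar version, their cuts also agree up to a factor $1+\epsilon$. For these two classes of measures, taken separately or together, the question of Patterson and Bamieh has a negative answer. In the worst case, they reveal essentially no more about the coherence exponent than the dimension does.

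The theorem does not address measures outside these classes. Our value of $\delta$ tends to zero with $\epsilon$, and the best tradeoff between the two remains to be found.

## Appendix A. Derivation of the Volume Growth

Let $G$ arise from one edge by $h$ rounds of substitution with blocks of length $b\ge8$, each having $m=b^d$ edges. Non-terminal nodes of a new cell have degree at most $m$, and fiber nodes inherit their degrees. All degrees are therefore at most $m$. A connected subgraph with $e\ge1$ edges thus has between $e/m$ and $2e$ nodes.

A *$j$-cell* consists of the descendants of an edge that was present $j$ rounds before the end. It is a block of length $b^j$ with $m^j$ edges. Let $D_j$ be the largest diameter of a block built in $j$ rounds. Every node of an elementary block is within distance $m$ of each terminal, so Lemma 3.1 gives $D_{j+1}\le bD_j+2m$. With $D_0=1$, this yields
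$$D_j\le b^j\Big(1+\frac{2m}{b-1}\Big)\le mb^j .$$

Now fix a node $x$ and a radius $1\le r\le\operatorname{diam}G\le mb^h$.

*Upper bound.* If $r\ge b^h$, the ball about $x$ has at most $2m^h\le2r^d$ nodes. Otherwise, take the least $j$ with $b^j>r$, and take a $j$-cell containing $x$. A path of length $r$ cannot cross a $j$-cell. The ball therefore lies in that cell and the $j$-cells sharing a fiber with it. There are at most $2m$ such cells, so the ball has at most $4m^{j+1}\le4m^2r^d$ nodes.

*Lower bound.* If $r<m$, the ball has at least $1\ge(r/m)^d$ nodes. Otherwise, take the largest $j$ with $mb^j\le r$. Then $j\le h$, and the ball contains a $j$-cell. It therefore has at least $m^{j-1}\ge m^{-1}(r/(mb))^d$ nodes.

The constants in both bounds depend only on $m$ and $b$.

## Appendix B. Derivation of Lemma 4.3

Let $Y_j=B_h\circ\dots\circ B_{j+1}$. Thus $Y_0=G$, the graph $Y_h$ is a single edge, and $Y_{j-1}=Y_j\circ B_j$. Put
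$$\mu_j=m_1\cdots m_j,\qquad\rho_j=\rho(B_1)\cdots\rho(B_j),\qquad\mu_0=\rho_0=1.$$
Given $f_0=f$ on $G$, define $f_j$ on $Y_j$ by averaging $f_{j-1}$ over fibers. Then $\mathcal E_{Y_j}(f_j)\le\rho_j\,\mathcal E_G(f)$.

For each node $x$ of $G$, fix an incident edge, and let $e_j(x)$ be its ancestor in $Y_j$. Let $x_0=x$, and let $x_j$ be the tail of $e_j(x)$ for $j\ge1$. Define linear maps by
$$(\Delta_jf)(x)=f_{j-1}(x_{j-1})-f_j(x_j).$$
The sum $\sum_j\Delta_jf$ differs from $f$ by a constant.

The node $x_{j-1}$ lies in the copy of $B_j$ that replaces $e_j(x)$. The value $f_j(x_j)$ is the mean of $f_{j-1}$ over the inputs of that copy. Any two nodes of the copy are joined by a path with at most $m_j$ edges. By Cauchy–Schwarz, $(\Delta_jf)(x)^2$ is therefore at most $m_j$ times the energy of $f_{j-1}$ in that copy.

Each edge of $Y_j$ equals $e_j(x)$ for at most $2\mu_j$ nodes $x$. Hence
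$$\|\Delta_jf\|^2\le2\mu_jm_j\,\mathcal E_{Y_{j-1}}(f_{j-1})\le2m_j^2\mu_{j-1}\rho_{j-1}\,\mathcal E_G(f).$$
Moreover, $\Delta_jf$ depends only on $f_{j-1}$, so $\Delta_j$ has rank at most $2|E|/\mu_{j-1}$.

Let $K=(L^\dagger)^{1/2}$. Then $\mathcal E_G(Kf)\le\|f\|^2$ and $K=J\sum_j\Delta_jK$. The Schatten norm $\|\cdot\|_{2p}$ of a matrix is at most its operator norm times the $2p$-th root of its rank. By the triangle inequality,
$$\Big(\sum_{i\ge2}\lambda_i^{-p}\Big)^{1/(2p)}=\|K\|_{2p}\le\sum_{j=1}^h\Big(\frac{2|E|}{\mu_{j-1}}\Big)^{1/(2p)}\big(2m_j^2\mu_{j-1}\rho_{j-1}\big)^{1/2}.$$
Dividing by $|E|^{1/(2p)}$ proves the lemma. ∎
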